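# A Square-Root Law for the Region of Attraction of Cooperation in Games with Nonlinear Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park et al. showed that attention to the opinions of others can stabilize mutual cooperation in a social dilemma, and proposed attention and network structure as means to enlarge its region of attraction. We study the limits of this tuning for two strategies, homogeneous agents, and tanh saturation. We measure the region by the probability $P$ of reaching mutual cooperation from independent, unbiased initial opinions, each a bounded, odd, $\sigma$-Lipschitz function of a standard normal variable. For a public goods game with incentive to defect $c$, attention $u$, no self-weight, and at most $\Delta$ neighbors per agent, let $\theta=c/(u\sqrt\Delta)$. We prove that $P\le\Phi(-\theta/\sigma)<1/2$ on every network, where $\Phi$ is the normal distribution function. As $\Delta\to\infty$ with $c$ and $\theta$ fixed, complete graphs achieve at least $\Phi(-\theta/s)$, where $s$ is the standard deviation of a saturated initial opinion. For fixed $c$ and for $\Delta$ large in terms of $\theta$, we construct arbitrarily large connected undirected networks with $P\ge\Phi(-\theta/s)-O(\theta^2)$. The ratio $\sigma/s$ is below $1.45$ for the unbiased uniform opinions used by Park et al., and it tends to $1$ for narrow clipped Gaussian opinions.

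## I. Introduction

Reciprocity is a classical explanation of cooperation among agents who would each gain by defecting [2]. Park, Bizyaeva, Kawakatsu, Franci, and Leonard [1] gave it a tractable form by adding payoffs to the nonlinear opinion dynamics of [3]. In their model, mutual cooperation appears as a stable equilibrium in an unfolded pitchfork bifurcation. In the public goods game on a regular network, the attention at the pitchfork is inversely proportional to the degree. Their bifurcation diagrams and simulations indicate that more attention and more links enlarge the region of attraction of cooperation. The analysis is local, however, and leaves open how large that region can be made.

We address this question by measuring the region with random initial opinions, as in the simulations of [1] and in the notion of basin stability [4]. Our first contribution is an upper bound that holds on every network, directed or undirected, whenever defection is strictly dominant. For the class of unbiased initial opinions specified in §II, the probability of cooperation is below $1/2$. It also has a Gaussian tail in $\theta=c/(u\sqrt\Delta)$, where $c$ is the incentive to defect, $u$ the attention, and $\Delta$ the maximum degree. For a fixed public goods game, attention of order $1/\Delta$ makes cooperation stable on a regular network, but order $1/\sqrt\Delta$ is needed to give it an appreciable region of attraction.

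Our second contribution is to show that the bound is nearly attained when $\Delta$ is large. A group of $\Delta+1$ agents who all observe each other attains it up to a constant factor in $\theta$. Large populations are harder, because they contain many local majorities for defection, all of which must be overturned. For small $\theta$, we construct undirected networks of bounded degree and unbounded size that match the guarantee for a single group to first order in $\theta$.

Recent work on these opinion dynamics over large networks uses graphon limits, with growing degrees, to approximate finite-time behavior and equilibria near the bifurcation [5]. Cooperative equilibria of a different model coupling opinions and actions are studied in [6]. Comparison principles have been used to enclose regions of attraction of monotone systems [7]. Our upper bound combines such a comparison with Gaussian isoperimetry, which makes it independent of the number of agents.

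The closest ideas come from discrete majority dynamics. Mossel, Neeman, and Tamuz [8] exploit monotonicity and symmetry between the alternatives, and show that an initial bias of order $1/\sqrt\Delta$ yields unanimity on good expanders. They and Berger [9] give networks in which a bounded set of agents can sway the population, but the degrees in those networks grow with the population. Tamuz and Tessler [10] raised the bounded-degree question for that update rule, which we do not treat. Our construction borrows the use of cliques as memory from [8], and the wiring of majority gates by expanders from reliable computation [11]. In the continuous-time game it must also control the transient in which opinions form, while payoffs push every agent toward defection.

In §II we state the model. In §III we give the bounds and apply them to the prisoner's dilemma and the public goods game. In §IV we work out two examples, and in §V we describe what remains open.

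## II. Opinion Dynamics in Games

Each of $N$ agents chooses between cooperation and defection. Agent $i$ holds a relative opinion $z_i\in\mathbb R$ and cooperates with probability $x_i=(1+\tanh(z_i/\eta))/2$, where $\eta>0$. It observes others over a graph $G$ with adjacency entries $a_{ij}\in\{0,1\}$ and $a_{ii}=0$. Its degree is $K_i=\sum_ja_{ij}\ge1$.

The homogeneous two-strategy model of [1] is
$$
\dot z_i=-z_i+u\Big(S(\alpha z_i)+\sum_j a_{ij}S(z_j)\Big)-c_i(z). \tag{1}
$$
Here $S=\tanh$, $u>0$ is the attention, and $\alpha\ge0$ is the self-weight. The resistance and the inter-agent weight of [1] have been set to one by rescaling time and opinions.

The *incentive to defect* $c_i$ is half the difference between agent $i$'s payoffs for defection and for cooperation. We assume that each $c_i$ is bounded and Lipschitz.

**Example 1 (Prisoner's Dilemma).** If each agent plays against its neighbors in $G$, with payoffs $p_{DC}>p_{CC}>p_{DD}>p_{CD}$, then
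$$
c_i=\tfrac12\sum_ja_{ij}\big[(p_{DC}-p_{CC})x_j+(p_{DD}-p_{CD})(1-x_j)\big].
$$
Thus $g_-K_i\le c_i\le g_+K_i$, where $g_-$ and $g_+$ are the smaller and the larger of $(p_{DC}-p_{CC})/2$ and $(p_{DD}-p_{CD})/2$.

**Example 2 (Public Goods Game).** Each agent either keeps its wealth $a$ or adds it to a pool. The pool is multiplied by $\rho\in(1,N)$ and shared equally. Then $c_i=c=\frac a2(1-\rho/N)$. (The reduced equation displayed in [1] omits the factor $1/2$ in this term, which only rescales $a$.)

### A. Size of the Region of Attraction

Throughout, the initial opinions are $z_i(0)=\zeta_i=\psi(\chi_i)$. The $\chi_i$ are independent standard normal variables, and $\psi$ is odd, bounded, $\sigma$-Lipschitz, and not identically zero. Let
$$
s^2=\mathbb E\,S(\zeta_i)^2,\qquad\text{so that }0<s\le\sigma .
$$
Two cases are of particular interest.

- Opinions uniform on $[-\frac12,\frac12]$, the unbiased case in [1], correspond to $\psi=\Phi-\frac12$. Then $\sigma=1/\sqrt{2\pi}$ and $s^2=1-2\tanh\frac12$, so $\sigma/s<1.45$.
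- For $N(0,\sigma^2)$ opinions clipped to $[-1,1]$, we have $\sigma/s\to1$ as $\sigma\to0$.

We define
$$
P=\Pr\big(z_i(t)>0\text{ for all } i\text{ and all sufficiently large }t\big).
$$
This event contains the region of attraction of every equilibrium at which all agents favor cooperation.

### B. Attention Sufficient for Stability

Consider the public goods game on an undirected $\Delta$-regular graph, with $\alpha=0$ and $u\ge2(1+c)/\Delta$. The function $u\Delta S(z)-c-z$ is concave for $z\ge0$ and positive at $z=1$. It therefore has a root $z^*>1$ with $u\Delta S'(z^*)<1$, and $z^*\mathbf 1$ is an exponentially stable cooperative equilibrium. The next section shows that, for large $\Delta$, much more attention is needed before this equilibrium has an appreciable chance of being reached.

## III. Region-of-Attraction Analysis of 2-Strategy Games

The theorems are proved in the Appendix. The first bounds the chance that even one given agent comes to favor cooperation.

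**Theorem 1 (Limit on tuning).** *Let $G$ be directed or undirected. Suppose that $c_i(z)\ge\underline c_i>0$ for all $i$ and $z$, and put*
$$
r=\min_i\frac{\underline c_i}{u\sqrt{\alpha^2+K_i}} .
$$
*There is a time $t_0$ such that $\Pr(z_i(t)\ge0)\le\Phi(-r/\sigma)$ for every agent $i$ and every $t\ge t_0$. Consequently,*
$$
P\le\Phi(-r/\sigma)<\tfrac12 .
$$

**Theorem 2 (A single group).** *Fix $\bar c,\theta>0$. Let $G$ be the complete graph on $\Delta+1$ agents, let $0\le c_i\le\bar c$, and let $u=\bar c/(\theta\sqrt\Delta)$. Then*
$$
\liminf_{\Delta\to\infty}P\ge\Phi(-\theta/s).
$$

Since $s/\sigma$ can be arbitrarily close to one, the quantity $r/\sigma$ in Theorem 1 cannot be multiplied by any universal constant greater than one. The next theorem removes the restriction on population size.

**Theorem 3 (Arbitrarily large populations).** *There is a constant $C$, depending only on $\psi$, with the following property. For every $\varepsilon\in(0,1)$ and every $\Delta\ge\Delta_0(\varepsilon,\psi)$, there are arbitrarily large connected, simple, undirected graphs with degrees at most $\Delta$ on which*
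$$
P\ge\Phi\Big(-\frac{\bar c}{s\,u\sqrt\Delta}\Big)-\varepsilon
$$
*whenever $0\le c_i\le\bar c$ for all $i$ and $u\sqrt{\varepsilon\Delta}\ge C(1+\bar c)$. The graphs do not depend on $u$, $\alpha$, or the payoffs.*

*If $\alpha=0$ and the $c_i$ are constant, the same lower bound holds for the probability of converging to a single exponentially stable cooperative equilibrium.*

**Remark 1.** The network consists of a root clique and layers of smaller cliques, each layer twice as large as the preceding one. Cliques communicate through relay agents of degree about $\sqrt\Delta$, whose opinions move slowly. Almost half of the cliques in each layer therefore commit to cooperation before the relays can interfere.

A nearly balanced layer is sensitive to a small coherent input, so the preceding layer can tip it using only a small share of its own links. That share is too small for the reverse influence to matter. The root's decision thus spreads outward, although every link is undirected.

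**Prisoner's dilemma:** Here a new link adds both social influence and an incentive to defect.

**Corollary 1.** *In Example 1, let $\alpha=0$.*

**i)** *If every agent has at least $K$ neighbors, then $P\le\Phi\big(-g_-\sqrt K/(\sigma u)\big)$.*

**ii)** *For every $\varepsilon>0$ there is a $u_0$ such that arbitrarily large connected undirected graphs have $P\ge\frac12-\varepsilon$ for all $u\ge u_0$.*

Part i) is Theorem 1 with $\underline c_i=g_-K_i$. Part ii) follows from Theorem 3 with $\Delta$ fixed and $\bar c=g_+\Delta$.

When $g_-=g_+$, the pitchfork point of [1] on a $K$-regular graph is $1/K$, which decreases with $K$. In contrast, the attention needed for a prescribed positive $P$ grows at least like $\sqrt K$.

**Public goods game:** Fix $a$ and $\rho$, and set $\alpha=0$ and $u=a/(2\theta\sqrt\Delta)$. Let
$$
P_\Delta(\theta)=\limsup_{N\to\infty}\ \max_G P,
$$
where $G$ ranges over the connected undirected graphs with $N$ agents and degrees at most $\Delta$.

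**Corollary 2.** *There is a constant $C'$, depending only on $a$ and $\psi$, such that for every $\theta>0$ and all sufficiently large $\Delta$,*
$$
\Phi(-\theta/s)-C'\theta^2\ \le\ P_\Delta(\theta)\ \le\ \Phi(-\theta/\sigma).
$$

The upper bound follows from Theorem 1, since $c\to a/2$ as $N\to\infty$. For the lower bound, apply Theorem 3 with $\bar c=a/2$ and $\varepsilon=C^2(1+2/a)^2\theta^2$. The claim is trivial if this number is at least one.

Up to $O(\theta^2)$, the best large networks therefore fall short of $1/2$ by an amount between $\theta/(\sigma\sqrt{2\pi})$ and $\theta/(s\sqrt{2\pi})$.

## IV. Numerical Examples

In this section $\alpha=0$ and the initial opinions are uniform on $[-\frac12,\frac12]$.

### A. The Twenty-Agent Public Goods Game

One experiment in [1] uses $N=20$, $u=5$, $\rho=2$, and $a=40$. Then $c=18$ and $K_i\le19$, so $r/\sigma>2.06$. By Theorem 1, the expected fraction of agents favoring cooperation at large times is below $2\%$ in the unbiased case, whatever the network.

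### B. More Attention Can Shrink the Region

Large populations do not in general behave as in Theorem 3. Even on a regular graph, $P$ need not increase with attention.

**Proposition 1.** *For every $\varepsilon>0$ there are a connected $4$-regular graph, a public goods game with small wealth $a$, and an attention $u_1<3$ such that $P\ge\frac12-\varepsilon$ at $u=u_1$, while $P\le\varepsilon$ for every $u\ge3$.*

The proof, in the Appendix, combines two known mechanisms. Mixed-sign equilibria are absent near the pitchfork [13], whereas at high attention cohesive groups resist conversion [12].

## V. Final Remarks

For unbiased initial opinions, attention and network design cannot raise the probability of cooperation to $1/2$. In the public goods game with large $\Delta$ and small $c/(u\sqrt\Delta)$, the smallest possible shortfall is of order $c/(u\sqrt\Delta)$, and this order is attained by arbitrarily large populations.

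Three questions remain. First, for a given initial distribution we have not closed the gap between $s$ and $\sigma$. Second, the lower bound for large populations is informative only for small $\theta$. Third, our networks are irregular and require a very large $\Delta_0$, and we do not know whether regular networks or modest degrees suffice.

## Appendix

*Proof of Theorem 1:* Write (1) as $\dot z=-z+F(z)-c(z)$. The map $F$ is odd and nondecreasing in every argument. By the Cauchy–Schwarz inequality,
$$
|F_i(z)-F_i(z')|\le u\sqrt{\alpha^2+K_i}\,\|z-z'\|_2 .
$$
Let $z^0(t;\zeta')$ be the solution of the payoff-free system $\dot z=-z+F(z)$ starting at $\zeta'$.

Suppose $\|\zeta'-\zeta\|_2\le r$, and put $w(t)=z(t;\zeta)+e^{-t}(\zeta'-\zeta)$. Then $w(0)=\zeta'$ and
$$
\dot w_i=-w_i+F_i(z)-c_i(z)\le-w_i+F_i(w)-(1-e^{-t})\,\underline c_i .
$$
A subsolution of a cooperative system stays below the solution with the same initial value [14, Appendix B]. Hence $w\le z^0(\cdot\,;\zeta')$.

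By monotonicity of $F$, the difference $v=z^0-w$ then satisfies $\dot v_i\ge-v_i+(1-e^{-t})\underline c_i$, with $v(0)=0$. Therefore
$$
z_i^0(t;\zeta')-z_i(t;\zeta)\ge\underline c_i\big(1-(1+t)e^{-t}\big)-re^{-t}. \tag{2}
$$
Choose $t_0$ so that the right side is positive for all $i$ and all $t\ge t_0$.

Fix such $i$ and $t$, and let $\Omega=\{\chi\in\mathbb R^N:z_i(t;\psi(\chi))\ge0\}$, where $\psi$ acts coordinatewise. By (2), the Euclidean $(r/\sigma)$-neighborhood of $\Omega$ lies in $\{\chi:z_i^0(t;\psi(\chi))>0\}$. This set has probability at most $1/2$, because $z_i^0(t;\psi(\chi))$ is odd in $\chi$.

The Gaussian isoperimetric inequality [15] states that the $d$-neighborhood of a set of standard Gaussian measure $\Phi(y)$ has measure at least $\Phi(y+d)$. It follows that $\Pr(\Omega)\le\Phi(-r/\sigma)$. Fatou's lemma along integer times gives the bound on $P$. ∎

For Theorems 2 and 3, fix
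$$
k=4001,\qquad J=21k,\qquad \delta=\frac1{400J}.
$$
Choose $h\ge1$ with $|\psi|\le h$ and $S(h)\ge1-\delta$. Put $R=3h+4$, $\beta=S'(R)$, and $\Lambda=8/\beta^2$.

**Lemma 1 (A clique decides quickly).** *Fix $L,\kappa>0$, and let $0\le c_i\le\bar c$. Let $Q$ be a clique of $\nu$ agents in an undirected graph, and let $\Pi_i$ be the set of neighbors of $i\in Q$ outside $Q$. Suppose that $(1+\bar c)/u\le L\sqrt\nu$ and that, for every $i\in Q$:*

- *$|\Pi_i|\le2\nu$, and each agent of $\Pi_i$ has degree at most $L\sqrt\nu$;*
- *$\sum_{j\in\Pi_i}|z_j(t)-\zeta_j|\le\kappa u\nu^{3/2}t$ for all $t\ge0$ and all $\zeta\in[-h,h]^N$.*

*Then there is an event, determined by the initial opinions of $Q$ and its neighbors, of probability at least*
$$
\Phi\Big(-\frac{\bar c}{su\sqrt\nu}-\frac{\Lambda\kappa}{s}\Big)-o(1),
$$
*on which $\min_{i\in Q}z_i(t)\ge h+1$ at some time $t\le\Lambda\log\nu/(u\nu)$. The term $o(1)$ tends to zero as $\nu\to\infty$, at a rate depending only on $L$, $\kappa$, and $\psi$.*

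*Proof:* We may assume that $\nu$ is large. Define
$$
Y=\sum_{i\in Q}S(z_i)-\frac{\bar c}u,\qquad \xi_i=\sum_{j\in\Pi_i}S(\zeta_j)-\frac{\zeta_i}u .
$$
The event is
$$
Y(0)\ge\Lambda\kappa\sqrt\nu,\qquad \max_{i\in Q}|\xi_i|\le\nu^{3/5},\qquad \Big|\sum_{i\in Q}S'(\zeta_i)\xi_i\Big|\le\nu^{7/5}. \tag{3}
$$
The first condition has the stated probability by the Berry–Esseen theorem. The second fails with probability $o(1)$, by Hoeffding's inequality and $|\zeta_i|/u\le hL\sqrt\nu$.

For the third condition, let $d_j$ be the number of neighbors in $Q$ of an agent $j\notin Q$. The variables $S(\zeta_j)$ and $\zeta_iS'(\zeta_i)$ have mean zero. By independence, the sum in (3) has second moment at most
$$
\sum_jd_j^2+\frac{\nu h^2}{u^2}\le L\sqrt\nu\cdot2\nu^2+h^2L^2\nu^2=o(\nu^{14/5}).
$$
So the third condition also fails with probability $o(1)$.

Assume (3), and let a prime on $z_i$ or $Y$ denote differentiation in the fast time $\tau=u\nu t$. For $i\in Q$, equation (1) becomes
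$$
\nu z_i'=Y+\xi_i+b_i+e_i, \tag{4}
$$
where $b_i=(\bar c-c_i)/u\in[0,L\sqrt\nu]$ and
$$
e_i=S(\alpha z_i)-S(z_i)-\frac{z_i-\zeta_i}{u}+\sum_{j\in\Pi_i}\big(S(z_j)-S(\zeta_j)\big).
$$
The hypotheses give $|e_i|\le2+L\sqrt\nu\,|z_i-\zeta_i|+\kappa\sqrt\nu\,\tau$.

Let $y(\tau)=\nu^{-1}\int_0^\tau Y$ and $\tau_1=(2/\beta)\log\nu$. Let $[0,\tau_*]\subseteq[0,\tau_1]$ be the largest interval on which
$$
\max_{i\in Q}|z_i|\le R,\qquad Y'\ge\tfrac\beta2Y,\qquad y\le2h+2. \tag{5}
$$
These conditions hold at $\tau=0$. For the second, use estimate (7) below with $z=\zeta$ and $y=0$.

On this interval $Y$ is increasing, $Y\ge\Lambda\kappa\sqrt\nu\,e^{\beta\tau/2}$, and $0\le y\le\tau Y/\nu$. Integrating (4) gives
$$
|z_i-\zeta_i-y|\le\omega,\qquad \omega=O(\nu^{-2/5}\log\nu). \tag{6}
$$
In particular, the first inequality of (5) is strict.

Next, insert (4) into $Y'=\sum_iS'(z_i)z_i'$. Using (3), (6), $b_i\ge0$, $\beta\le S'(z_i)\le1$, and $|S''|\le1$, we obtain
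$$
\begin{aligned}
Y'&\ge\beta Y-\nu^{2/5}-(\nu^{3/5}+L\sqrt\nu)(y+\omega)-2-\kappa\sqrt\nu\,\tau\\
&\ge\tfrac34\beta Y-\kappa\sqrt\nu\,(1+\tau).
\end{aligned} \tag{7}
$$
The second line holds because the term containing $y$ is $o(1)\,Y$ and the term containing $\omega$ is $o(\sqrt\nu)$. By the choice of $\Lambda$, we have $\frac\beta4Y\ge\kappa\sqrt\nu\,(2/\beta+\tau)$. Hence the second inequality of (5) is also strict.

Finally, $\tau_*<\tau_1$, since otherwise $Y(\tau_1)\ge\Lambda\kappa\nu^{3/2}>\nu$, whereas $Y\le\nu$ always. Maximality thus forces $y(\tau_*)=2h+2$. By (6), every member of $Q$ then has $z_i\ge h+1$. ∎

*Proof of Theorem 2:* Apply Lemma 1 to the whole graph, with $L=\theta(1+1/\bar c)$ and any $\kappa>0$. For large $\Delta$ we have $u\Delta S(h)>h+\bar c$, so the set $\{z:\min_iz_i\ge h\}$ is forward invariant. Let $\Delta\to\infty$ and then $\kappa\to0$. ∎

*Proof of Theorem 3:*

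**i) Layers and gates.** Put $\lambda^2=\delta^3/40$. By Friedman's theorem [16], for each even $D_0\ge4$ and every sufficiently large number of vertices, there is a $D_0$-regular graph whose nontrivial adjacency eigenvalues have modulus at most $2\sqrt{D_0-1}+1$. Fix $D_0$ so that this bound is at most $\lambda D_0$, and put
$$
D=D_0^J,\qquad \Gamma=22kDJ,\qquad M=\lceil M_0/\varepsilon\rceil .
$$
Here $M_0\ge1+\Gamma/\delta^2$ is an absolute constant, large enough that such graphs exist on any number of vertices from $M_0$ on.

Take any finite number of layers $V_0,V_1,V_2,\dots$ with $|V_\ell|=2^\ell M$. Their elements are called *cores*. For each $\ell\ge1$, fix a graph $H_\ell$ on $V_\ell$ as above and a two-to-one map $\pi:V_\ell\to V_{\ell-1}$.

A *gate* of layer $\ell$ is a tuple $(w;w_1,\dots,w_J)$ in which $w\in V_\ell$ and each $w_p$ is an $H_\ell$-neighbor of $w$. Repetitions are allowed. The *entries* of the gate are
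$$
v_p=w_p\quad(p\le20k),\qquad v_p=\pi(w_p)\quad(20k<p\le J).
$$
Layer $\ell$ has $D|V_\ell|$ gates.

An *incidence* of a core $v$ is a gate together with a position $p$ such that $v_p=v$. It is *inner* if $p\le20k$ and *outer* otherwise. Each core outside $V_0$ has exactly $20kD$ inner incidences, and each core has at most $2kD$ outer incidences.

For a set $U$ of cores, a gate is *$U$-favorable* if at least $(J+1)/2$ of its entries lie in $U$. Note that $J$ is odd. Let $f_U(v)$ be the fraction of inner incidences of $v$ whose gate is $U$-favorable. This fraction is nondecreasing in $U$.

**ii) Two properties of the gates.** For $X\subseteq V_\ell$ of density $\mu$, let $\phi_X(w)$ be the fraction of $H_\ell$-neighbors of $w$ that lie in $X$. For uniform $w$, the eigenvalue bound gives
$$
\mathbb E\,\phi_X=\mu,\qquad \operatorname{Var}\phi_X\le\lambda^2\mu(1-\mu). \tag{8}
$$

*(A) If $U$ has density at least $\frac12-3\delta$ in both $V_{\ell-1}$ and $V_\ell$, then at most $\delta|V_\ell|/2$ cores $v\in V_\ell$ have $f_U(v)<0.45$.*

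Call $w$ *atypical* if $\phi_X(w)<\frac12-4\delta$ for $X=U\cap V_\ell$ or for $X=\pi^{-1}(U\cap V_{\ell-1})$. By (8) and Chebyshev's inequality, the atypical fraction is at most $\lambda^2/\delta^2=\delta/40$. By regularity and Markov's inequality, at most a fraction $\delta/2$ of the cores have more than $5\%$ atypical neighbors.

Let $v$ be any other core, and choose one of its inner incidences uniformly. The vertex $w$ of that gate is a uniform neighbor of $v$. Given $w$ and the position, the other $J-1$ entries are independent. If $w$ is typical, each lies in $U$ with probability at least $\frac12-4\delta$. Coupling with fair coins shows that the gate is then favorable with probability at least
$$
\tfrac12\big(1-(J-1)^{-1/2}\big)-4J\delta\ge0.48 .
$$
Thus $f_U(v)\ge0.95\cdot0.48>0.45$, which proves (A).

*(B) Suppose that $W$ contains $V_{\ell-1}$ and has density at least $\frac12-3\delta$ in $V_\ell$. If $T=V_\ell\setminus W$ is nonempty, then some $v\in T$ has $f_W(v)\ge0.95$.*

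Let $\mu>0$ be the density of $T$, and let $Z$ count the entries in $T$ of a uniform gate of layer $\ell$. Conditioning on $w$ and using (8) gives
$$
\mathbb EZ=20k\mu\le10k+\tfrac12,\qquad \operatorname{Var}Z\le20k\mu+(20k)^2\lambda^2\mu\le40k\mu .
$$
An unfavorable gate has $Z\ge(21k+1)/2\ge\mathbb EZ+k/2$. By Chebyshev's inequality, the unfavorable fraction is at most $160\mu/k<\mu/20$.

There are thus fewer than $D|T|/20$ unfavorable gates. Each has $20k$ inner positions, so together they account for fewer than $5\%$ of the $20kD|T|$ inner incidences of $T$. This proves (B).

**iii) The network.** Fix a multiple $B$ of $15kD$ such that
$$
\frac{1+4J\Lambda}{s\sqrt B}\le\delta. \tag{9}
$$
Let $m$ be the largest integer with $(M+2)Bm^2\le\Delta$, and put
$$
n=Bm^2,\qquad q=\frac n{15kD},\qquad n'=20kDq=\tfrac43n .
$$
From now on we take $\Delta$, and hence $m$, sufficiently large in terms of $\varepsilon$ and $\psi$. Build $G$ as follows.

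- Replace each core by a clique of $n$ agents, split into blocks of size $m$ indexed modulo $n/m$.
- Merge the $M$ cores of $V_0$ into a single clique of $Mn$ agents, called the *root*.
- For each gate and each residue $b$ modulo $n/m$, add a *class* of $q$ agents, called *relays*. Join each of them to all agents in block $b+p$ of core $v_p$, for $p=1,\dots,J$.

These $J$ blocks are distinct because $J\le n/m$, so each relay has degree $Jm$. A member of a core is adjacent to one class for each incidence of that core, and these classes are distinct. Outside the root, it therefore has $n'$ relay neighbors from inner incidences. Every core member has at most $0.1n'$ relay neighbors from outer incidences.

The graph is simple and connected, and its degrees are at most $(M+2)n\le\Delta$. Adding layers makes it arbitrarily large.

We have $m\ge\sqrt{\varepsilon\Delta}/C_0$ for a constant $C_0$ depending only on $\psi$. With $C=8hC_0$, the hypothesis on $u$ gives $um\ge8(h+\bar c)$. Since $m\ge8$, it follows that $h+\bar c+u\le um/4$.

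Write $I_i=\sum_ja_{ij}S(z_j)$ for the input to agent $i$. Equation (1) now gives
$$
I_i\ge m/2\quad\Longrightarrow\quad\dot z_i\ge h+1-z_i. \tag{10}
$$
By variation of constants, every relay $j$ also satisfies
$$
|z_j(t)-\zeta_j|\le\big(h+u(Jm+1)+\bar c\big)t\le2uJm\,t. \tag{11}
$$

**iv) A likely event.** By (11), Lemma 1 applies to the root and to each core outside the root, with $L=J$ and $\kappa=4Jnm/\nu^{3/2}$. Thus $\kappa=4J/\sqrt B$ for a core and $\kappa=4J/(\sqrt B\,M^{3/2})$ for the root.

Call such a clique *good* if the event of Lemma 1 occurs and every adjacent class satisfies $\sum_jS(\zeta_j)\ge-q/200$. There are $O(m)$ adjacent classes and $q\ge m^2$. By Hoeffding's inequality, the added condition fails with probability $o(1)$.

By (9) and $\bar c/u\le m$, a core outside the root is good with probability at least $\Phi(-\delta)-o(1)\ge\frac12-\delta$.

For the root, $Mn/\Delta\to M/(M+2)$, so $1-\sqrt{Mn/\Delta}\le1/M$ for large $\Delta$. Hence
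$$
\frac{\bar c}{su\sqrt{Mn}}+\frac{\Lambda\kappa}s\le\frac{\bar c}{su\sqrt\Delta}+\frac{\delta}{M^{3/2}} .
$$
The root is therefore good with probability at least $\Phi\big(-\bar c/(su\sqrt\Delta)\big)-1/M$.

The goodness events of two cores are independent unless the cores are entries of a common gate. So the number of good cores in $V_\ell$ has variance at most $\Gamma|V_\ell|$. By Chebyshev's inequality, the probability that some layer $\ell\ge1$ has a good fraction below $\frac12-2\delta$ is at most
$$
\sum_{\ell\ge1}\frac{\Gamma}{\delta^22^\ell M}\le\frac\Gamma{\delta^2M}.
$$
By the choice of $M$, with probability at least $\Phi\big(-\bar c/(su\sqrt\Delta)\big)-\varepsilon$ the root is good and every later layer has a good fraction of at least $\frac12-2\delta$. Assume this from now on. The rest of the proof is deterministic.

**v) Almost half of every layer keeps cooperating.** Start with the set $U$ consisting of $V_0$ and all good cores. While some $v\in U\setminus V_0$ has $f_U(v)<0.45$, delete it from $U$.

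No layer loses more than a fraction $\delta/2$ of its cores. Indeed, at the first deletion violating this, all densities are still at least $\frac12-3\delta$, because $M\ge2/\delta$. By monotonicity, every deleted core still has $f_U<0.45$, which contradicts (A). The final set $U$ thus has density at least $\frac12-3\delta$ in every layer, and $f_U\ge0.45$ on $U\setminus V_0$.

Call a class *steady* at time $t$ if all its relays satisfy $z_j(t)\ge\zeta_j-1/200$. A steady class adjacent to a good clique has $\sum_jS(z_j)\ge-q/100$.

Suppose that all members of a good core have opinions at least $h$, and that at least $45\%$ of the inner classes of a member $i$ are steady. Since $n=0.75n'$,
$$
I_i\ge(n-1)(1-\delta)-(0.55+0.01+0.1)n'\ge m. \tag{12}
$$
For the root, which has only outer classes, the same bound holds without any steadiness assumption. In either case, (10) gives $\dot z_i\ge1$ when $z_i=h$.

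Put $t_1=\Lambda\log(Mn)/(un)$. By (11), all classes are steady on $[0,t_1]$, since $m\log(Mn)/n\to0$. By Lemma 1, each good clique reaches the level $h+1$ by time $t_1$. By (12), it then stays strictly above $h$ through time $t_1$.

Suppose that $t_*>t_1$ is the first later time at which a member of a core in $U$ has opinion $h$. On $[t_1,t_*]$, every relay $j$ of a $U$-favorable gate has
$$
I_j\ge m\Big(\frac{J+1}2(1-\delta)-\frac{J-1}2\Big)\ge\frac m2. \tag{13}
$$
By (10), $z_j(t)\ge\min\{z_j(t_1),h+1\}\ge\zeta_j-1/200$, so its class remains steady. Then (12) applies at $t_*$, and the opinion that has just fallen to $h$ has a positive derivative. This is a contradiction. All members of cores in $U$ therefore stay above $h$ for all $t\ge t_1$.

**vi) Cooperation reaches everyone.** Let $W$ be the set of cores whose members all have opinions at least $h$ for all sufficiently large times. Then $W\supseteq U\supseteq V_0$. By the calculation in (13) and by (10), the relays of every $W$-favorable gate eventually stay above $h$.

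If $f_W(v)\ge0.95$, each member $i$ of $v$ therefore eventually has
$$
I_i\ge-n+\big(0.95(1-\delta)-0.05-0.1\big)n'\ge0.04\,n'\ge m .
$$
By (10), this implies $v\in W$. Property (B) now shows that $W\supseteq V_{\ell-1}$ implies $W\supseteq V_\ell$. By induction, $W$ contains every core. Every gate is then favorable, and all agents eventually stay above $h$. This proves the bound on $P$.

Finally, let $\alpha=0$ and let the $c_i$ be constant. We have $uK_i\ge um\ge8(h+\bar c)$ for all $i$. So the solutions above enter the closed, convex, forward invariant set $\{z:z_i\ge uK_i/2\text{ for all }i\}$. On this set the Jacobian has nonnegative off-diagonal entries, and its $j$th column sum is
$$
-1+uK_jS'(z_j)\le-1+4uK_je^{-uK_j}<-\tfrac12 .
$$
The flow is thus an $\ell_1$ contraction on the set. It has a unique equilibrium there, which attracts the set exponentially. ∎

*Proof of Proposition 1:* Take $N/5$ copies of the complete graph on five agents. Delete one edge from each, and join the freed endpoints to form a ring of groups. The graph is connected and $4$-regular, and each agent has at most one neighbor outside its group.

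Let $u\ge3$. If all opinions in a group are at most $-0.4$ and $z_i=-0.4$, then
$$
\dot z_i\le0.4+u(1-3\tanh0.4)<0 .
$$
A group that starts below $-0.4$ therefore stays there. Hence $P\le(1-10^{-5})^{N/5}$ for every $c\ge0$. Fix $N$ so that this is at most $\varepsilon$.

Let $A$ be the adjacency matrix and $\lambda_2<4$ its second largest eigenvalue. Choose $u_1\in(\frac14,3)$ with $u_1\lambda_2<1$, and first take $c=0$.

We identify the equilibria as in [13]. A nonzero equilibrium satisfies $z=u_1A\Theta z$, where $\Theta=\operatorname{diag}(S(z_i)/z_i)$ has diagonal entries in $(0,1]$, with the value $1$ where $z_i=0$. Thus $\Theta^{1/2}z$ is an eigenvector of $u_1\Theta^{1/2}A\Theta^{1/2}$ with eigenvalue one. The second eigenvalue of this matrix is at most $\max\{u_1\lambda_2,0\}<1$. By the Perron–Frobenius theorem, all $z_i$ have the same sign. Examining the largest and smallest entries gives $z=\pm z^*\mathbf 1$, where $z^*=4u_1S(z^*)>0$.

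Hopfield's Lyapunov function [17] shows that every solution converges to one of these two equilibria or to the origin. The origin is linearly unstable, so it attracts only a null set. By symmetry, $z^*\mathbf 1$ is reached with probability $1/2$.

The open set $\{z:\min_iz_i>z^*/2\}$ remains forward invariant for all small $c>0$. Continuous dependence on $c$ and Fatou's lemma give $\liminf_{c\to0}P\ge1/2$ at $u=u_1$. It remains to take $\rho=2$ and $a$ sufficiently small. ∎
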